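# A Critical Péclet Number for Operator Splitting with Value-Gradient Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bensoussan, Nguyen, Tran and Tu solve viscous Hamilton–Jacobi equations by alternating heat steps with value-gradient policy iteration. We ask whether this algorithm, with the gradient passed from step to step, can transport a shock. The time step $h$ and the viscosity $\varepsilon$ tend to zero at a fixed ratio, and the initial datum has bounded first and second derivatives. Set $\mathrm{Pe}=\Lambda^2J^2h/(4\varepsilon)$, where $\Lambda$ bounds $D^2_{pp}H$ and $J$ is the largest jump of the gradient of the inviscid solution. We find a threshold $\mathrm{Pe}_*\in(\pi,4)$ that is independent of the dimension and the data. For uniformly convex Hamiltonians and $\mathrm{Pe}<\mathrm{Pe}_*$, all first-order steps are free of shocks when $h$ is small, and the algorithm converges if enough iterations are used. For $H=\frac\Lambda2|p|^2+b(x)\cdot p+V(x)$, about $\log(T/h)$ iterations per step suffice, and the threshold is sharp: near any moving regular shock whose own Péclet number exceeds $\mathrm{Pe}_*$, locally uniform convergence off the shock fails for all sufficiently large iteration counts. For a class of planar data we show that the computed shock is too slow.

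## 1. Introduction

Let $T>0$ and let $H(x,p)$ be convex in $p$. We consider

$$
u^\varepsilon_t+H(x,Du^\varepsilon)=\varepsilon\Delta u^\varepsilon\quad\text{in }\mathbb R^d\times(0,T),\qquad u^\varepsilon(\cdot,0)=u_0, \tag{1.1}
$$

and write $u$ for the viscosity solution with $\varepsilon=0$.

Bensoussan, Nguyen, Tran and Tu [4] split (1.1) into a heat step and a first-order step. They compute the latter by the value-gradient policy iteration PI-$\lambda$, studied for stationary problems in [3]. The two ingredients are analyzed separately. The splitting estimate [4, Theorem 1.1] assumes that the first-order step is solved exactly. The convergence of PI-$\lambda$ [4, Theorem 1.4] requires a time interval that is short in terms of the Hessian of the datum.

If $u$ has a shock and $\varepsilon$ is small, this Hessian becomes large, and only the heat step holds it down. This suggests the following question.

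> For which step sizes does the heat step keep the first-order steps smooth, and what does the algorithm compute when it does not?

We show that the answer changes at a universal value of a Péclet number.

Splitting with exact substeps is well understood for convection–diffusion equations. Karlsen and Risebro [11] prove convergence while allowing shocks in the hyperbolic step. Holden, Lubich and Risebro [8] propagate Sobolev regularity when the viscosity is fixed and the step is small enough. Classical policy iteration, which evaluates the value function, is analyzed with physical viscosity in [7] and with numerical viscosity in [17].

PI-$\lambda$ instead iterates on a nonconservative transport system. The closest work on such systems is by Lions and Seeger [15]; see also Mou and Zhang [16]. Under an order structure, they construct extremal fixed points of the linear solution map. For Burgers' equation they exhibit fixed points whose shocks violate the Rankine–Hugoniot condition. Wrong propagation speeds are also known for nonconservative difference schemes [9] and for unconverged inner iterations [5]. These works do not decide when the heat step restores the correct speed. To our knowledge, neither the threshold below nor the failure above it has been obtained before.

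### 1.1. The Splitting Algorithm

#### 1.1.1. The exact scheme

Let $h=T/n$ and $t_i=ih$. Let $\mathcal S^{\mathrm H}_t=e^{\varepsilon t\Delta}$, and let $\mathcal S^{\mathrm{HJ}}_t$ be the viscosity solution operator of the first-order equation. The exact splitting scheme is

$$
v_0=u_0,\qquad \zeta^{(i)}(\cdot,t)=\mathcal S^{\mathrm{HJ}}_tv_{i-1},\qquad v_i=\mathcal S^{\mathrm H}_h\zeta^{(i)}(\cdot,h). \tag{1.2}
$$

We call the $i$-th first-order step *classical* if $D\zeta^{(i)}\in C^1(\mathbb R^d\times[0,h])$ and $D^2\zeta^{(i)}$ is bounded. In that case $\lambda=D\zeta^{(i)}$ solves

$$
\lambda_t+D\lambda\,D_pH(x,\lambda)+D_xH(x,\lambda)=0. \tag{1.3}
$$

#### 1.1.2. Policy iteration for the first-order step

After the greedy policy is eliminated by the envelope theorem, PI-$\lambda$ [4, Algorithm 1] with datum $g$ reads

$$
\begin{cases}
\lambda^{(k+1)}_t+D\lambda^{(k+1)}D_pH(x,\lambda^{(k)})+D_xH(x,\lambda^{(k)})=0,\\
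\lambda^{(k+1)}(\cdot,0)=g,\qquad \lambda^{(0)}(\cdot,t)=g.
\end{cases} \tag{1.4}
$$

Each equation is linear. Under the assumptions below, if $g$ is $C^1$ and bounded with bounded derivative, then so is every iterate on $\mathbb R^d\times[0,h]$.

Write $\Pi^kg=\lambda^{(k)}(\cdot,h)$. Given integers $k_i\ge1$, which may depend on $h$, *the algorithm* is

$$
g_0=Du_0,\qquad g_i=\mathcal S^{\mathrm H}_h\,\Pi^{k_i}g_{i-1}. \tag{1.5}
$$

We say that it *converges at* $(x,t)$ if $g_i(y)\to Du(x,t)$ as $h\to0$ and $(y,t_i)\to(x,t)$. On an open set where $Du$ is continuous, convergence at every point is locally uniform convergence.

### 1.2. Assumptions and Main Results

Throughout, $\kappa>0$ is fixed and $\varepsilon=h/\kappa$. We use the following assumptions.

- **(H₁)** $H\in C^2(\mathbb R^d\times\mathbb R^d)$, the functions $H(\cdot,0)$ and $D_pH(\cdot,0)$ are bounded, and for positive constants $\Lambda_0,\Lambda,\Lambda_H$,
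$$
\Lambda_0\mathbb I_d\preceq D^2_{pp}H\preceq\Lambda\mathbb I_d,\qquad |D_xH|+|D^2_{xx}H|\le\Lambda_H(1+|p|),\qquad |D^2_{xp}H|\le\Lambda_H.
$$
- **(H₂)** $H(x,p)=\frac\Lambda2|p|^2+b(x)\cdot p+V(x)$, where $b$ and $V$ are $C^2$ and bounded together with their first two derivatives. This implies (H₁).
- **(A₀)** $u_0\in C^2(\mathbb R^d)$, and $Du_0$ and $D^2u_0$ are bounded.

The threshold comes from a one-dimensional problem. Let $\Phi(s)=(4\pi)^{-1/2}e^{-s^2/4}$. Let $\mathcal C$ be the set of bounded, concave, nondecreasing functions $\psi:(0,\infty)\to[0,\infty)$. For $r>0$ define

$$
\mathcal G\psi(r)=\int_0^\infty\big(\Phi(r-s)-\Phi(r+s)\big)\psi(s)\,ds,\qquad
\mathcal B\psi(r)=\psi(R),\quad\text{where }R-\psi(R)=r.
$$

These are the heat flow and the inviscid Burgers flow at time one, acting on the odd profile $-\operatorname{sgn}(x)\psi(|x|)$.

**Proposition 1.1.** *For each $L\ge0$ there is a unique $\psi_L\in\mathcal C$ with $\mathcal G\mathcal B\psi_L=\psi_L$ and $\psi_L(\infty)=L$. The slope $\theta(L)=\psi_L'(0)$ is continuous and strictly increasing in $L$. It equals $1$ at a unique $L_*$, and*

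$$
\pi<\mathrm{Pe}_*:=L_*^2<4.
$$

Define the largest jump of $Du$ and the Péclet number by

$$
J=\lim_{r\downarrow0}\ \sup_{0\le t\le T}\ \sup_{|x-y|\le r}|Du(x,t)-Du(y,t)|,\qquad
\mathrm{Pe}=\frac{\Lambda^2J^2h}{4\varepsilon}.
$$

The inner supremum is over points where $u(\cdot,t)$ is differentiable.

**Theorem 1.2.** *Assume* (H₁) *and* (A₀).

(i) *We have*
$$
\limsup_{h\to0}\ \max_{0\le i\le n}\Lambda h\|D^2v_i\|_\infty\le\theta\big(\sqrt{\mathrm{Pe}}\big).
$$

(ii) *If $\mathrm{Pe}<\mathrm{Pe}_*$, then for all small $h$ every first-order step is classical.*

(iii) *Let $\mathrm{Pe}<\mathrm{Pe}_*$. Suppose that all $k_i\ge n$, or that* (H₂) *holds and all $k_i\ge\log n$. Then*
$$
\max_i\|g_i-Dv_i\|_\infty=\mathcal O(h^m)\qquad\text{for every }m,
$$
*and the algorithm converges at every $(x,t)$ at which $Du(x,t)$ exists.*

We say that $u$ has a *regular shock* at $(x_0,t_0)$, with $0<t_0<T$, if $u=\min(u^-,u^+)$ near this point, where $u^\pm$ are $C^1$, agree at $(x_0,t_0)$, and have distinct gradients $p^\pm=Du^\pm(x_0,t_0)$. The shock surface is $\Gamma=\{u^-=u^+\}$. Its normal, speed and Péclet number at the point are

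$$
\nu=\frac{p^--p^+}{|p^--p^+|},\qquad
\sigma=\frac{H(x_0,p^-)-H(x_0,p^+)}{|p^--p^+|},\qquad
\mathrm{Pe}_0=\frac{\Lambda^2|p^--p^+|^2h}{4\varepsilon}.
$$

The shock is *moving* if $\sigma\ne0$.

**Theorem 1.3.** *Assume* (H₂) *and* (A₀). *Suppose that $u$ has a moving regular shock at $(x_0,t_0)$ with $\mathrm{Pe}_0>\mathrm{Pe}_*$.*

(i) *There is $k_0$, independent of $h$, with the following property. If all $k_i\ge k_0$, then there is no sequence $h\to0$ and no neighborhood $O$ of $(x_0,t_0)$ for which the algorithm converges to $Du$ locally uniformly in $O\setminus\Gamma$. If $|\sigma|\ge\frac\Lambda2|p^--p^+|$, one can take $k_0=1$.*

(ii) *For all small $h$, at least one first-order step of* (1.2) *is not classical.*

No monotonicity or symmetry of the data is assumed in Theorem 1.3. For planar data we can locate the error.

**Proposition 1.4.** *Let $H=\frac\Lambda2|p|^2$ and $u_0(x)=U_0(x_1)$. Assume that $U_0$ is concave and $C^2$, with $U_0'=p^-$ near $-\infty$ and $U_0'=p^+$ near $+\infty$. Suppose that*
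$$
\sigma=\tfrac\Lambda2(p^-+p^+)>0,\qquad \mathrm{Pe}_0=\tfrac14\kappa\Lambda^2(p^--p^+)^2>\mathrm{Pe}_*.
$$
*Then there are $\delta,C>0$ and $k_0$, independent of $T$, such that for small $h$ and all choices of $k_i\ge k_0$,*
$$
|g_i(x)-Du(x,t_i)|\ge\tfrac12(p^--p^+)\qquad\text{whenever}\quad(\sigma-\delta)t_i+C\le x_1\le\sigma t_i-C.
$$
*Moreover, for large $T$, the solution $u$ has a regular shock with these states, and $\mathrm{Pe}=\mathrm{Pe}_0$.*

Consequently, $\mathrm{Pe}_*$ cannot be replaced by a larger constant in Theorem 1.2(ii) or (iii), in any dimension.

**Remark 1.5.** We do not treat the critical value itself or supercritical standing shocks. The linear equations in (1.4) are solved exactly, so the regression stage of [4, Section 4] is not modeled. In particular, Theorem 1.3(i) does not cover implementations that also fit the value function. Theorem 1.2(i), (ii) and Theorem 1.3(ii) concern the exact scheme and do not depend on the inner solver.

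### 1.3. Approach

For Theorem 1.2, we measure the modulus of continuity of the gradient on the scale $\sqrt{\varepsilon h}$. As $h\to0$, the heat step acts on this modulus at worst like $\mathcal G$, and the first-order step at worst like $\mathcal B$. A single heat step gives the sufficient condition $\mathrm{Pe}<\pi$. Iterating both inequalities gives the exact constant. Comparison with a one-dimensional modulus follows the ideas of [1, 12], and the heat estimate is reflection coupling [14]. The profile $\psi_L$ is an analogue of the discrete shocks of [10]. The logarithmic iteration count uses an $L^1$ stability derived from semiconcavity, in the spirit of [13].

For Theorem 1.3, we use that a supercritical profile overturns during the first-order step. We glue halves of two profiles with slightly different amplitudes. The result is a barrier for the PI-$\lambda$ iterates that travels more slowly than the true shock. The gain from the overturned part absorbs the gluing error. A half-relaxed limit argument, as in [2], excludes overshoots and lets us apply the barrier to general data.

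### 1.4. Notations

The substitution $x'=\sqrt\kappa\,x$, $u'=\Lambda\kappa u$ preserves the form of (1.1)–(1.5), the assumptions and the Péclet numbers. It replaces $\Lambda$ and $\kappa$ by $1$. In all proofs we therefore assume

$$
\Lambda=1,\qquad\varepsilon=h.
$$

Then $\sqrt{\mathrm{Pe}}=J/2$, and the heat step is

$$
\mathcal Sf(x):=\mathcal S^{\mathrm H}_hf(x)=\mathbb Ef(x+hN).
$$

Here $N$ is a centered Gaussian vector with covariance $2\mathbb I_d$, whose first component $N_1$ has density $\Phi$.

Matrices carry the operator norm. A function $f$ is $K$-semiconcave if $f-\frac K2|x|^2$ is concave. Constants denoted by $C$ are independent of $h$, $i$ and $k$.

### 1.5. Organization of the paper

Section 2 constructs the profiles. Section 3 proves Theorem 1.2. Section 4 proves Theorem 1.3 and Proposition 1.4.

## 2. Shock Profiles of the Splitting Scheme

### 2.1. Basic properties and a flux identity

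**Lemma 2.1.** *The operators $\mathcal G$ and $\mathcal B$ map $\mathcal C$ into itself. They preserve order and the value at infinity, and they are continuous under bounded pointwise convergence. For $r>0$ and $m\ge0$,*

$$
m\le\mathcal B\psi(r)\iff m\le\psi(r+m). \tag{2.1}
$$

*Proof.* The function $R-\psi(R)$ is convex, has a nonpositive limit at $0$, and tends to infinity. It therefore takes the value $r>0$ at exactly one point $R_\psi(r)$, is smaller before that point, and is larger after it. This gives the continuity of $\mathcal B$. Since $\mathcal B\psi(r)=R_\psi(r)-r$, it also gives (2.1).

By (2.1), $\mathcal B$ preserves order, $\mathcal B\psi$ is nondecreasing and concave, and $\psi\le\mathcal B\psi\le\psi(\infty)$.

The function $\mathcal G\psi$ is the convolution of $\Phi$ with the odd extension of $\psi$. The derivative of that extension is $2\psi(0+)\delta_0+\psi'(|s|)\,ds$. This is a nonnegative superposition of $\delta_0$ and indicators of symmetric intervals. Its convolution with $\Phi$ is thus nonnegative and nonincreasing on $(0,\infty)$, so $\mathcal G\psi\in\mathcal C$. The other claims follow from positivity of the kernel and dominated convergence. ∎

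Define

$$
\mathcal F(\psi)=\int_0^\infty(\psi(s)-s)^+\,ds+\mathbb E\int_0^{|N_1|}\mathcal B\psi(s)\,ds. \tag{2.2}
$$

Both terms are nondecreasing in $\psi$ and continuous under bounded pointwise convergence.

**Lemma 2.2.** *For $\psi\in\mathcal C$,*

$$
\lim_{r\to\infty}\int_0^r(\mathcal G\mathcal B\psi-\psi)\,ds=\tfrac12\psi(\infty)^2-\mathcal F(\psi).
$$

*Proof.* Put $a=\psi(\infty)$, $R=R_\psi(r)$ and $R_0=R_\psi(0+)$. Then $\psi(R_0+)=R_0$. Also $\psi(s)\ge s$ for $s<R_0$, and $\psi(s)<s$ for $s>R_0$. A change of variables gives

$$
\int_0^r\mathcal B\psi=\int_{R_0}^R\psi\,(1-\psi')=\int_0^R\psi-\tfrac12\psi(R)^2-\int_0^\infty(\psi(s)-s)^+ds.
$$

Since $R-r\to a$, we obtain

$$
\int_0^r(\mathcal B\psi-\psi)\longrightarrow\tfrac12a^2-\int_0^\infty(\psi(s)-s)^+ds.
$$

Next let $F(x)=\int_0^{|x|}\mathcal B\psi$. Then

$$
\int_0^r(\mathcal G\mathcal B\psi-\mathcal B\psi)=\mathbb E\big[F(r+N_1)-F(r)\big]-\mathbb EF(N_1).
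$$

The first term on the right tends to $a\,\mathbb EN_1=0$. Adding the two limits proves the lemma. ∎

### 2.2. Proof of Proposition 1.1

**Lemma 2.3.** *Starting from the constant function $L$, the sequence $(\mathcal G\mathcal B)^jL$ decreases to a fixed point $\psi_L$ with $\psi_L(\infty)=L$. This is the only such fixed point in $\mathcal C$. The map $L\mapsto\psi_L$ is nondecreasing and continuous in the supremum norm.*

*Proof.* Since $\mathcal G\mathcal BL=\mathcal GL\le L$, the functions $f_j=(\mathcal G\mathcal B)^jL$ decrease to a fixed point $\psi_L\in\mathcal C$. By Lemma 2.2, every fixed point satisfies

$$
\mathcal F(\psi)=\tfrac12\psi(\infty)^2. \tag{2.3}
$$

Since $f_{j+1}\le f_j$ and $f_j(\infty)=L$, the same lemma gives $\mathcal F(f_j)\ge L^2/2$. Passing to the limit and using (2.3), we get $\psi_L(\infty)\ge L$. Equality follows from $\psi_L\le L$.

Let $\psi$ be another fixed point with $\psi(\infty)=L$. Then $\psi\le f_j$ for all $j$, so $\psi\le\psi_L$. By (2.3), both terms in (2.2) agree for $\psi$ and $\psi_L$. Equality of the second terms forces $\mathcal B\psi=\mathcal B\psi_L$, and hence $\psi=\psi_L$.

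Monotonicity in $L$ follows from the construction. If $L_j\to L$ monotonically, then $\psi_{L_j}$ converges to a fixed point $\psi$ with $\mathcal F(\psi)=L^2/2$. By (2.3) and uniqueness, $\psi=\psi_L$. Fixed points vanish at $0$ and are continuous on $[0,\infty]$, so Dini's theorem gives uniform convergence. ∎

*Proof of Proposition 1.1.* Write $\phi_L=\mathcal B\psi_L$. Differentiating $\psi_L=\mathcal G\phi_L$ at $0$ gives

$$
\theta(L)=\int_0^\infty s\,\Phi(s)\phi_L(s)\,ds=\tfrac12\mathbb E\big[|N_1|\,\phi_L(|N_1|)\big]. \tag{2.4}
$$

Thus $\theta$ is continuous. It is strictly increasing because the functions $\phi_L$ are ordered and have different limits.

For $L>0$ we have $\psi_L\le\mathcal GL<L$. Hence $\phi_L<L$ everywhere, and $\phi_L$ is not constant. Since $\int_0^\infty s\Phi(s)\,ds=\pi^{-1/2}$, we get $\theta(\sqrt\pi)<1$.

If $L>0$ and $\theta(L)\le1$, then $\psi_L(s)\le s$ by concavity. By (2.2)–(2.4),

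$$
\tfrac12L^2=\mathbb E\int_0^{|N_1|}\phi_L<\mathbb E\big[|N_1|\,\phi_L(|N_1|)\big]=2\theta(L)\le2.
$$

Therefore $\theta(2)>1$, and $\sqrt\pi<L_*<2$. ∎

## 3. Analysis Below the Critical Péclet Number

In this section we assume (H₁) and (A₀).

### 3.1. Basic estimates

We use the following standard facts [6]. The semigroup $\mathcal S^{\mathrm{HJ}}$ preserves order and commutes with the addition of constants. For a Lipschitz $C^1$ datum $f$, the function $\zeta(\cdot,t)=\mathcal S_t^{\mathrm{HJ}}f$ is given by

$$
\zeta(x,t)=\min_{X(t)=x}\Big\{f(X(0))+\int_0^t\mathcal L(X,\dot X)\,ds\Big\},
$$

where $\mathcal L$ is the Legendre transform of $H$. Every minimizer is a characteristic:

$$
\dot X=D_pH(X,P),\qquad\dot P=-D_xH(X,P), \tag{3.1}
$$

with $P(0)=Df(X(0))$. If $\zeta(\cdot,t)$ is differentiable at $x$, then $P(t)=D\zeta(x,t)$.

**Lemma 3.1.** *There is a constant $K$, independent of $h$ and of the $k_i$, such that the following hold.*

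(i) *The functions $u(\cdot,t)$, $v_i$ and $\zeta^{(i)}(\cdot,t)$ are $K$-Lipschitz and $K$-semiconcave. All $g_i$, and all iterates used in* (1.5), *are bounded by $K$.*

(ii) $\|v_i-u(\cdot,t_i)\|_\infty+\|\zeta^{(i)}(\cdot,h)-u(\cdot,t_i)\|_\infty\le C\sqrt h$.

(iii) *If $Du(x,t)$ exists, then $Dv_i(y)\to Du(x,t)$ as $h\to0$ and $(y,t_i)\to(x,t)$.*

*Proof.* (i) Along (3.1), $1+|P(t)|\le e^{\Lambda_Ht}(1+|P(0)|)$. Induction on $k$ in (1.4) likewise gives $1+\|\lambda^{(k)}(\cdot,t)\|_\infty\le e^{\Lambda_Ht}(1+\|g\|_\infty)$.

The matrix $D^2_{xx}\mathcal L$ is bounded for bounded velocities. Translating a minimizer by $\pm z$ therefore shows that a first-order step of length $t$ increases the semiconcavity constant by at most $Ct$. The heat step increases none of these constants.

(ii) Semiconcavity gives $\mathcal Su(\cdot,t)\le u(\cdot,t)+Ch^2$. By induction, $v_i\le u(\cdot,t_i)+Ch$.

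For the other inequality, let $u_\rho$ be a spatial mollification of $u$ at scale $\rho$. Jensen's inequality gives $\partial_tu_\rho+H(x,Du_\rho)\le C\rho$. Also $\|D^2u_\rho\|_\infty\le C/\rho$. Hence

$$
\mathcal S\,\mathcal S^{\mathrm{HJ}}_hu_\rho(\cdot,t)\ge u_\rho(\cdot,t+h)-C\rho h-Ch^2/\rho.
$$

Taking $\rho=\sqrt h$ and iterating proves the bound for $v_i$. The bound for $\zeta^{(i)}$ follows because $\mathcal S^{\mathrm{HJ}}_h$ is nonexpansive.

(iii) By (i) and (ii), every limit point of $Dv_i(y)$ lies in the superdifferential of $u(\cdot,t)$ at $x$. ∎

### 3.2. The Hessian estimate

For a bounded vector field $g$ defined on a set of full measure, put

$$
\omega[g](r)=\tfrac12\sup\{|g(x)-g(y)|:|x-y|\le2hr\}.
$$

For a gradient, the supremum is over points of differentiability.

**Lemma 3.2.** *We have $\omega[\mathcal Sg]\le\mathcal G\omega[g]$ and*

$$
h\|D\mathcal Sg\|_\infty\le\int_0^\infty s\,\Phi(s)\,\omega[g](s)\,ds.
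$$

*Proof.* Let $|e|=1$, and let $N'$ be the component of $N$ orthogonal to $e$. For $r>0$, the difference $\mathcal Sg(z+hre)-\mathcal Sg(z-hre)$ equals

$$
\mathbb E\int_0^\infty\big(\Phi(r-s)-\Phi(r+s)\big)\big(g(z+hN'+hse)-g(z+hN'-hse)\big)\,ds.
$$

Its norm is at most $2\mathcal G\omega[g](r)$. This bound is nondecreasing in $r$, because the odd extension of $\omega[g]$ is nondecreasing. The first claim follows. Dividing by $2r$ and letting $r\to0$ gives the second. ∎

*Proof of Theorem 1.2(i).* Let $L=J/2$, and define

$$
\alpha(r)=\limsup_{h\to0}\max_{0\le i\le n}\omega[Dv_i](r),\qquad
\beta(r)=\limsup_{h\to0}\max_{1\le i\le n}\omega[D\zeta^{(i)}(\cdot,h)](r).
$$

*Step 1. We have $\beta\le L$.* Let $f=\zeta^{(i)}(\cdot,h)$ be differentiable at $x$ and $y$, where $|x-y|\le2hr$. For $|e|=1$ and $s=h^{1/4}$, semiconcavity gives

$$
(Df(x)-Df(y))\cdot e\le\frac{f(x)-f(x-se)}s-\frac{f(y+se)-f(y)}s+Ks.
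$$

Replacing $f$ by $u(\cdot,t_i)$ on the right costs $\mathcal O(h^{1/4})$. The two quotients then form one difference quotient of $u(\cdot,t_i)-u(\cdot+z,t_i)$, with $z=y-x+se$. That function has Lipschitz constant at most $J+o(1)$, uniformly in $i$, $x$, $y$ and $e$.

*Step 2. We have $\alpha\le\mathcal G\beta$.* This follows from Lemma 3.2 and Fatou's lemma, since the moduli are bounded by $K$ and $\omega[Du_0](r)\to0$.

*Step 3. If $\alpha\le\psi\in\mathcal C$, then $\beta\le\mathcal B\psi$.* Fix $r>0$ and put $m=\beta(r)$. Along a sequence $h\to0$, choose $i$ and points of differentiability $x,y$ such that $|x-y|\le2hr$ and $|p-q|\to2m$, where $p=D\zeta^{(i)}(x,h)$ and $q=D\zeta^{(i)}(y,h)$.

Let $x'$ and $y'$ be the starting points of the corresponding minimizers. Along (3.1), $X$ and $P$ change by $\mathcal O(h)$. Since $|D^2_{pp}H|\le1$ and $|x-y|=\mathcal O(h)$,

$$
|x'-y'|\le2hr+h|p-q|+\mathcal O(h^2),\qquad |Dv_{i-1}(x')-Dv_{i-1}(y')|=|p-q|+\mathcal O(h).
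$$

Thus $m\le\alpha(r+m+\eta)\le\psi(r+m+\eta)$ for every $\eta>0$. Letting $\eta\to0$ and using (2.1) gives $m\le\mathcal B\psi(r)$.

*Step 4. Conclusion.* Steps 1–3 give $\beta\le\mathcal B(\mathcal G\mathcal B)^jL$ for every $j$. Hence $\beta\le\phi_L$ by Lemma 2.3. The second estimate in Lemma 3.2, Fatou's lemma and (2.4) now give the assertion for $i\ge1$. For $i=0$, we have $h\|D^2u_0\|_\infty\to0$. ∎

### 3.3. PI-$\lambda$ on a classical step

**Lemma 3.3.** *Fix $\vartheta<1$. For small $h$, the following holds for every $g\in C^1$ with $\|g\|_\infty\le K$ and $h\|Dg\|_\infty\le\vartheta$. The system* (1.3) *has a $C^1$ solution $\lambda$ on $\mathbb R^d\times[0,h]$ with datum $g$, and $\|\lambda\|_\infty+h\|D\lambda\|_\infty\le C$. If $g=Df$, then $\lambda(\cdot,t)=D\mathcal S^{\mathrm{HJ}}_tf$.*

*Proof.* Solve (3.1) with $X(0)=y$ and $P(0)=g(y)$. The matrices $Y=D_yX$ and $Z=hD_yP$ satisfy

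$$
\dot Y=h^{-1}D^2_{pp}H\,Z+\mathcal O(|Y|),\qquad \dot Z=\mathcal O(|Z|+h|Y|).
$$

By Grönwall's inequality they are bounded on $[0,h]$. Therefore

$$
Z=hDg(y)+\mathcal O(h),\qquad Y(t)=\mathbb I_d+\Big(\int_0^tD^2_{pp}H\,ds\Big)Dg(y)+\mathcal O(h). \tag{3.2}
$$

In particular, $|Y-\mathbb I_d|\le\vartheta+Ch<1$. So $X(\cdot,t)$ is a global $C^1$ diffeomorphism, and $\lambda=P\circ X^{-1}$ has the stated properties.

If $g=Df$, the only characteristic reaching $(x,t)$ must be the minimizer. Hence $D\mathcal S^{\mathrm{HJ}}_tf=\lambda(\cdot,t)$ almost everywhere, and then everywhere by continuity. ∎

**Lemma 3.4.** *Let $h>0$ be arbitrary, and let $\lambda$ be a bounded $C^1$ solution of* (1.3) *on $\mathbb R^d\times[0,h]$ with $\tau:=h(\|D\lambda\|_\infty+\Lambda_H)<\infty$. For every datum $g$ in* (1.4),

$$
\|\Pi^kg-\lambda(\cdot,h)\|_\infty\le e^\tau\|g-\lambda(\cdot,0)\|_\infty+\big(\|g\|_\infty+\|\lambda\|_\infty\big)\frac{\tau^k}{k!}.
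$$

*Proof.* Along a trajectory of $D_pH(x,\lambda^{(k)})$, the derivative of $\lambda^{(k+1)}-\lambda$ is

$$
-D\lambda\,\big[D_pH(x,\lambda^{(k)})-D_pH(x,\lambda)\big]-\big[D_xH(x,\lambda^{(k)})-D_xH(x,\lambda)\big].
$$

Thus $E_k(t)=\|(\lambda^{(k)}-\lambda)(\cdot,t)\|_\infty$ satisfies

$$
E_{k+1}(t)\le\|g-\lambda(\cdot,0)\|_\infty+\frac\tau h\int_0^tE_k(s)\,ds.
$$

Iterating this inequality proves the lemma. ∎

### 3.4. Proof of Theorem 1.2(ii) and (iii)

If $\mathrm{Pe}<\mathrm{Pe}_*$, part (i) gives $\vartheta<1$ such that $h\|D^2v_i\|_\infty\le\vartheta$ for all $i$ and all small $h$. Lemma 3.3 proves (ii).

Let $\tau$ be a common bound for the constant in Lemma 3.4 over all solutions given by Lemma 3.3 with $(1+\vartheta)/2$ in place of $\vartheta$. Put $e_i=g_i-Dv_i$. Then

$$
\|e_i\|_\infty\le e^\tau\|e_{i-1}\|_\infty+C\tau^{k_i}/k_i!.
$$

If all $k_i\ge n$, this gives $\|e_i\|_\infty\le Cne^{n\tau}\tau^n/n!$ for large $n$. The right side is $\mathcal O(h^m)$ for every $m$.

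Now assume (H₂) and $k_i\ge\log n$. The quantity $\mu_h=\sup_{k\ge\log n}\tau^k/k!$ is $\mathcal O(h^m)$ for every $m$. We remove the amplification factor $e^\tau$ by using the norm

$$
\|f\|_*=\sup_z\int_{\mathbb R^d}|f(x)|\,e^{-|x-z|}\,dx.
$$

It is translation invariant, and for $h\le1$,

$$
\|\mathcal Sf\|_*\le\|f\|_*\le C\|f\|_\infty,\qquad \|\mathcal Sf\|_\infty+h\|D\mathcal Sf\|_\infty\le Ch^{-d}\|f\|_*. \tag{3.3}
$$

Let $f_0=0$ and $f_i=\Pi^{k_i}g_{i-1}-D\zeta^{(i)}(\cdot,h)$, so that $e_i=\mathcal Sf_i$. Suppose inductively that

$$
\|e_j\|_\infty+h\|De_j\|_\infty\le h\qquad\text{for }j<i. \tag{3.4}
$$

Lemma 3.3 gives a solution $\lambda$ with datum $g_{i-1}$. Set $\chi=\lambda(\cdot,h)-D\zeta^{(i)}(\cdot,h)$. Apply Lemma 3.4 to the solutions $\lambda$ and $D\zeta^{(i)}$, both with $g=g_{i-1}$, and let $k\to\infty$ for the second. This gives

$$
\|f_i-\chi\|_\infty\le C\mu_h,\qquad\|\chi\|_\infty\le Ch.
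$$

If $i=1$, then $\chi=0$. If $i\ge2$, heat smoothing gives $\|D^3v_{i-1}\|_\infty\le Ch^{-2}$. Let $y$ and $y'$ be the starting points of the characteristics of $\lambda$ and $D\zeta^{(i)}$ through $(x,h)$. Solving (3.1) backwards with $D^2_{pp}H=\mathbb I_d$, we find

$$
y-y'=-h\chi(x)+\mathcal O(h^2|\chi(x)|),\qquad g_{i-1}(y)-Dv_{i-1}(y')=\chi(x)+\mathcal O(h|\chi(x)|).
$$

A Taylor expansion of $Dv_{i-1}$ at $y$ has remainder $\mathcal O(|\chi(x)|^2)=\mathcal O(h|\chi(x)|)$. It yields

$$
A\chi(x)=e_{i-1}(y)+\mathcal O(h|\chi(x)|),\qquad A=\mathbb I_d+hD^2v_{i-1}(y).
$$

The matrix $A$ is symmetric, and by semiconcavity its eigenvalues lie in $[1-\vartheta,1+Kh]$. Hence $|A^{-1}|\le(1+Ch)/\det A$, and

$$
|\chi(x)|\det A\le(1+Ch)|e_{i-1}(y)|.
$$

By (3.2) and (3.4), the Jacobian of $y\mapsto x$ is $(1+\mathcal O(h))\det A$. Also $|x-y|\le Ch$. Changing variables gives $\|\chi\|_*\le(1+Ch)\|e_{i-1}\|_*$. Therefore

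$$
\|f_i\|_*\le(1+Ch)\|f_{i-1}\|_*+C\mu_h.
$$

The same inequality holds at the earlier steps, so $\|f_i\|_*\le C\mu_h/h$. By (3.3),

$$
\|e_i\|_\infty+h\|De_i\|_\infty\le Ch^{-d-1}\mu_h.
$$

This closes the induction for small $h$ and proves the error bound. In both cases, convergence of the algorithm follows from Lemma 3.1(iii). ∎

## 4. PI-$\lambda$ Above the Critical Péclet Number

In this section we assume (H₂) and (A₀). Fix a unit vector $\nu$ and write

$$
w_i=(g_i+b(0))\cdot\nu,\qquad w^{(k)}=(\lambda^{(k)}+b(0))\cdot\nu,
$$

where $\lambda^{(k)}$ are the iterates of the step under consideration.

By Lemma 3.1 there are constants $M$ and $C_1$ with $|\lambda^{(k)}|+\|b\|_\infty\le M$ and $|D_xH(x,\lambda^{(k)})|\le C_1$. Along a trajectory $\dot y=\lambda^{(k)}(y,t)+b(y)$, we have

$$
|\dot y|\le M,\qquad \dot y\cdot\nu=w^{(k)}+(b(y)-b(0))\cdot\nu,\qquad\Big|\frac d{dt}w^{(k+1)}(y(t),t)\Big|\le C_1. \tag{4.1}
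$$

### 4.1. A comparison lemma for the iterates

**Lemma 4.1.** *Let $W:\mathbb R\to\mathbb R$ be nonincreasing, and fix $x\in\mathbb R^d$ and $\xi\in\mathbb R$. Suppose that*

$$
w^{(0)}(y,0)\le W\big(\xi+(y-x)\cdot\nu/h\big)-a\qquad\text{for }|y-x|\le Mh,
$$

*where $a>C_1h+\max_{|y-x|\le Mh}|b(y)-b(0)|$. Let $(z_k)$ satisfy*

$$
z_0\ge0,\qquad z_{k+1}=W(\xi-z_k),\qquad z_1\le z_0. \tag{4.2}
$$

*Then $w^{(k)}(x,h)\le z_k-a+C_1h$ for every $k$.*

*Proof.* The map $z\mapsto W(\xi-z)$ is nondecreasing, so $(z_k)$ is nonincreasing. The sets

$$
\Omega_k=\big\{(y,t):0\le t\le h,\ |y-x|\le M(h-t),\ (y-x)\cdot\nu+(h-t)z_k\ge0\big\}
$$

therefore decrease, and all contain $(x,h)$. We show that $w^{(k)}\le z_k-a+C_1h$ on $\Omega_k$.

On $\Omega_0$ we have $(y-x)\cdot\nu/h\ge-z_0$, because $z_0\ge0$. Hence $w^{(0)}\le z_1-a\le z_0-a$ there.

Suppose the claim holds for $k$. Follow a trajectory in (4.1) backwards from a point of $\Omega_k$. It remains in the cone $|y-x|\le M(h-t)$. Whenever it lies in $\Omega_k$, we have $\dot y\cdot\nu<z_k$, so $(y-x)\cdot\nu+(h-t)z_k$ strictly increases in backward time. Thus the trajectory stays in $\Omega_k$ down to $t=0$. At that time $w^{(k+1)}\le W(\xi-z_k)-a$. By (4.1), $w^{(k+1)}\le z_{k+1}-a+C_1h$ on $\Omega_k\supset\Omega_{k+1}$. ∎

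### 4.2. A slow traveling barrier

**Proposition 4.2.** *Let $L>L_*$ and $\sigma>0$. There are $0<\delta<\min(L/8,\sigma/4)$, an integer $k_0\ge1$, and bounded nonincreasing functions $W,\widetilde W$ such that:*

(a) $W(-\infty)=\sigma+L+2\delta$ *and* $W(+\infty)=\sigma-L+2\delta$;

(b) *for every $\xi$, there is a sequence satisfying* (4.2) *with $z_k\le\widetilde W(\xi)$ for all $k\ge k_0$;*

(c) $(\Phi*\widetilde W)(\xi)\le W(\xi-\sigma+\delta)$ *for every $\xi$.*

*If $\sigma\ge L$, one can take $k_0=1$.*

*Proof.* *Step 1. Construction.* Since $\psi_L'(0)>1$, there are $0<s<\rho<\sigma/4$ with $\psi_L(\rho)>\rho+2s$. For small $\delta$ put

$$
c=\sigma-2\delta,\qquad\psi_\pm=\psi_{L\pm4\delta},\qquad\phi_\pm=\mathcal B\psi_\pm.
$$

We have $c>\rho+s$, and by Lemma 2.3 we may assume $\psi_-(\rho)\ge\rho+2s$.

By convexity, for each $r\ge-s$ the equation $R-\psi_-(R)=r$ has a unique root $R(r)>\rho$. This root increases with $r$. Define

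$$
W(\xi)=\begin{cases}c+\psi_+(-\xi),&\xi\le0,\\ c-\psi_-(\xi),&\xi\ge0,\end{cases}
\qquad
U(r)=\begin{cases}\phi_+(-r),&r<-s,\\ -\psi_-(R(r)),&r\ge-s,\end{cases}
$$

and

$$
z_*(\xi)=c+U(\xi-c),\qquad\widetilde W(\xi)=z_*(\xi-\delta).
$$

These functions are nonincreasing, and (a) holds. For $r>0$ we have $U(r)=-\phi_-(r)$. The definitions of $\mathcal B$ and $R(r)$ give

$$
z_*(\xi)=W(\xi-z_*(\xi)). \tag{4.3}
$$

Let $q$ be the slope of the chord of $\psi_-$ over $[\rho,R(-s)]$. Since $R(-s)\le L$,

$$
1-q=\frac{\psi_-(\rho)-\rho-s}{R(-s)-\rho}\ge\frac sL.
$$

By concavity,

$$
\psi_-(y')-\psi_-(y)\le q\,(y'-y)\qquad\text{if }\rho\le y\le y'\text{ and }y'\ge R(-s). \tag{4.4}
$$

*Step 2. Proof of* (b). If $z_*(\xi)\ge0$, take the constant sequence $z_k=z_*(\xi)\le\widetilde W(\xi)$. When $\sigma\ge L$, this covers every $\xi$, by (a) and (4.3).

Otherwise $r=\xi-c\ge-s$, and we take $z_0=0$. Put $y_k=\xi-z_k$. Then

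$$
\rho\le y_0=r+c<\xi-z_*(\xi)=R(r).
$$

On $[\rho,R(r)]$, the recursion reads $y_{k+1}=r+\psi_-(y_k)$. On this interval, convexity and monotonicity give $y\le r+\psi_-(y)\le R(r)$. Hence $(y_k)$ is nondecreasing and remains in the interval, so (4.2) holds. By (4.4),

$$
z_k-z_*(\xi)=R(r)-y_k\le q^k\,(R(r)-y_0)\le q^kL.
$$

Choose $k_0$ with $(1-s/L)^{k_0-1}L\le\delta$. For $k\ge k_0$, monotonicity and (4.3) give

$$
z_k\le W\big(\xi-\delta-z_*(\xi)\big)\le W\big(\xi-\delta-z_*(\xi-\delta)\big)=\widetilde W(\xi).
$$

*Step 3. Proof of* (c). Since $c+\delta=\sigma-\delta$, it suffices to prove $c+\Phi*U\le W$.

Let $\eta=\|\phi_+-\phi_-\|_\infty$. For $r>0$ put $R_\pm=R_{\psi_\pm}(r)$. By (4.4),

$$
\phi_+(r)-\phi_-(r)=R_+-R_-=\psi_+(R_+)-\psi_-(R_-)\le\|\psi_+-\psi_-\|_\infty+q\,(R_+-R_-).
$$

Thus $\eta\le(L/s)\|\psi_+-\psi_-\|_\infty$, which tends to $0$ with $\delta$ by Lemma 2.3. Fix $\delta$ so small that

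$$
\frac\eta2\le\rho\int_0^s\Phi(y)\,dy. \tag{4.5}
$$

Let $U_\pm(r)=-\operatorname{sgn}(r)\phi_\pm(|r|)$. The fixed point equations show that $c+\Phi*U_+=W$ on $(-\infty,0]$ and $c+\Phi*U_-=W$ on $[0,\infty)$.

On $(-s,0)$ we have $U\le-\rho$ and $U_\pm\ge0$. Therefore, almost everywhere,

$$
U-U_+\le\eta\,\mathbf 1_{(0,\infty)}-\rho\,\mathbf 1_{(-s,0)},\qquad
U-U_-\le\eta\,\mathbf 1_{(-\infty,-s)}-\rho\,\mathbf 1_{(-s,0)}.
$$

Now use $\Phi(r-y)=e^{-r^2/4}e^{ry/2}\Phi(y)$. We obtain

$$
\begin{aligned}
\Phi*(U-U_+)(r)&\le e^{-r^2/4}\Big(\frac\eta2-\rho\int_0^s\Phi\Big)&&\text{for }r\le0,\\
\Phi*(U-U_-)(r)&\le e^{-r^2/4-rs/2}\Big(\frac\eta2-\rho\int_0^s\Phi\Big)&&\text{for }r\ge0.
\end{aligned}
$$

Both right sides are nonpositive by (4.5), which proves (c). ∎

### 4.3. Absence of overshoot

Consider a regular shock as in Theorem 1.3. Translate so that $x_0=0$. Exchanging $u^-$ and $u^+$ if necessary, assume $\sigma>0$. Take $\nu$ to be the shock normal, and let $L=|p^--p^+|/2$. Then

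$$
(p^\mp+b(0))\cdot\nu=\sigma\pm L,\qquad u^--u^+=2L\big(x\cdot\nu-\sigma(t-t_0)\big)+o(|x|+|t-t_0|). \tag{4.6}
$$

**Lemma 4.3.** *Suppose that, along a sequence $h\to0$, the algorithm converges locally uniformly in $O\setminus\Gamma$, where $O$ is a neighborhood of $(0,t_0)$. Along that sequence define*

$$
\overline w(x,t)=\limsup_{h\to0,\ (y,t_i)\to(x,t)}w_i(y).
$$

*Then $\overline w(0,t_0)\le\sigma+L$.*

*Proof.* The function $\overline w$ is upper semicontinuous and equals $(Du+b(0))\cdot\nu$ in $O\setminus\Gamma$. Suppose that $m=\overline w(0,t_0)>\sigma+L$.

*Step 1. Maximum points.* Let $Q=(3+2M)/L$, and for $\eta,\ell>0$ put

$$
\varphi(x,t)=\frac\eta{\ell^2}\big(|x|^2+(t-t_0)^2\big)+\frac{Q\eta}\ell\big(x\cdot\nu-\sigma(t-t_0)\big).
$$

Let $\mathcal D$ be the closed space–time ball of radius $\ell$ about $(0,t_0)$. On it, $|\varphi|\le C\eta$.

If $\eta$ is small and then $\ell\le\eta^2$ is small enough, we have $\overline w-\varphi<m$ on $\partial\mathcal D$. Off $\Gamma$, this follows from $m>\sigma+L$. On $\Gamma\cap\partial\mathcal D$, (4.6) gives $\varphi\ge\eta/2$, while $\overline w\le m+\eta/4$ by upper semicontinuity.

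Maximize $w_i(x)-\varphi(x,t_i)$ over $(x,t_i)\in\mathcal D$. Along a subsequence realizing $m$, the maximum is at least $m-o(1)$. Hence all limit points of the maximizers are interior to $\mathcal D$.

A diagonal choice now gives $\eta\to0$, $\ell\le\eta^2$, $h\le\ell^2$ and maximizers $(\bar x,t_i)$ such that

$$
(\bar x,t_i)\to(0,t_0),\qquad w_i(\bar x)\to m,\qquad\operatorname{dist}\big((\bar x,t_i),\partial\mathcal D\big)\ge\sqrt h.
$$

In step $i$, let $\bar q$ be the mean velocity of the trajectory of $\lambda^{(k_i-1)}+b$ that ends at $(\bar x+hN,h)$. Then $|\bar q|\le M$, and (4.1) gives

$$
w_i(\bar x)=\mathbb E\,w_{i-1}(Y)+\mathcal O(h),\qquad Y=\bar x+hN-h\bar q. \tag{4.7}
$$

*Step 2. Along a subsequence, $\mathbb E\bar q\cdot\nu\to m$.* The preceding heat step gives

$$
w_{i-1}(\bar x+hy)=\mathbb Ef_h(y+N)
$$

with $|f_h|\le M$. By (4.1), $f_h(y)$ is within $C_1h$ of a value of $w_{i-2}$ at distance at most $Mh$ from $\bar x+hy$. Thus a subsequence of $f_h$ converges weak-$*$ to some $f\le m$. Along it, $w_{i-1}(\bar x+hy)$ converges locally uniformly to $F(y)=\mathbb Ef(y+N)\le m$.

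Passing to the limit in (4.7) gives

$$
m\le\mathbb E\max_{|y-N|\le M}F(y).
$$

Hence $F$ takes the value $m$. The Gaussian kernel is positive, so $f=m$ almost everywhere and $F\equiv m$.

By (4.1), every iterate $w^{(k)}(y,t)$ in step $i$ is within $C_1h$ of a value of $w_{i-1}$ at distance at most $Mh$ from $y$. Therefore $\bar q\cdot\nu\to m$ for each value of $N$. Dominated convergence proves the claim.

*Step 3. Contradiction.* The point $(Y,t_{i-1})$ belongs to $\mathcal D$ unless $|N|>h^{-1/2}-M-1$. That event contributes $o(h)$ to the expectations below, since $w_{i-1}$ is bounded and $|\varphi(Y,t_{i-1})|\le C(1+|N|^2)$. Maximality and (4.7) therefore give

$$
\mathbb E\varphi(Y,t_{i-1})-\varphi(\bar x,t_i)\ge-Ch.
$$

Expanding $\varphi$, and using $\mathbb EN=0$ and $h\le\ell^2$, we get $\varphi_t+D\varphi\cdot\mathbb E\bar q\le C$ at $(\bar x,t_i)$. Here $C$ is independent of $\eta$ and $\ell$. On the other hand, Step 2 eventually gives

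$$
\varphi_t+D\varphi\cdot\mathbb E\bar q\ge\frac\eta\ell\Big(Q(\mathbb E\bar q\cdot\nu-\sigma)-2-2M\Big)\ge\frac\eta\ell\ge\frac1\eta.
$$

This is impossible as $\eta\to0$. ∎

### 4.4. Proofs of Theorem 1.3 and Proposition 1.4

*Proof of Theorem 1.3.* (i) We keep the notation of Subsection 4.3, so $L=\sqrt{\mathrm{Pe}_0}>L_*$. Take $\delta,k_0,W,\widetilde W$ from Proposition 4.2. Suppose that all $k_i\ge k_0$ and that the algorithm converges locally uniformly in $O\setminus\Gamma$ along some sequence.

Fix the constants

$$
M_1=M+\delta+\|W\|_\infty+\|\widetilde W\|_\infty,\qquad
A=\max\Big\{1,\ 2\sigma,\ \log\frac{2M_1e^M\,\mathbb Ee^{|N|}}\delta\Big\},\qquad
\gamma=\frac\delta{16A}.
$$

We choose a radius $\ell>0$ small, and then $h$ small. Let $i_0=\lfloor t_0/h\rfloor$ and $t_*=\ell/(2A)$, and set

$$
\xi_j(x)=\frac{x\cdot\nu-2\gamma\ell}h-j(\sigma-\delta),\qquad
E_j(x)=M_1\exp\Big(\frac{|x|-\ell}h+Aj\Big).
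$$

We claim that, for $0\le jh\le t_*$ and all $x\in\mathbb R^d$,

$$
w_{i_0+j}(x)\le W(\xi_j(x))-\delta+C_1jh+E_j(x). \tag{4.8}
$$

*Step 1. The case $j=0$.* For $|x|\ge\ell$, the claim follows from $E_0\ge M_1$.

On $|x|\le\ell$, Lemma 4.3 and upper semicontinuity give $w_{i_0}\le\sigma+L+\delta/2$. Where also $x\cdot\nu\ge\gamma\ell$, the assumed convergence and (4.6) give $w_{i_0}\le\sigma-L+\delta/2$. Where $x\cdot\nu<\gamma\ell$, we have $\xi_0(x)\le-\gamma\ell/h\to-\infty$. In both regions, Proposition 4.2(a) gives (4.8).

*Step 2. Induction.* Assume (4.8) for $j$, and consider step $i_0+j+1$.

Suppose first that $e^ME_j(x)\le\delta/2$. Then the ball $|y-x|\le Mh$ lies in $\{|y|\le\ell\}$, and $E_j(y)\le e^ME_j(x)$ on it. For small $\ell$ and $h$,

$$
a:=\delta-C_1jh-e^ME_j(x)\ge\tfrac12\delta-C_1\ell>C_1h+\ell\|Db\|_\infty.
$$

Lemma 4.1 and Proposition 4.2(b) give, for $k\ge k_0$,

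$$
w^{(k)}(x,h)\le\widetilde W(\xi_j(x))-\delta+C_1(j+1)h+\frac{2M_1e^M}\delta E_j(x). \tag{4.9}
$$

If $e^ME_j(x)>\delta/2$, then the last term exceeds $M_1$, and (4.9) follows from $|w^{(k)}|\le M$.

Now apply the heat step to (4.9). Proposition 4.2(c), the bound $\mathcal SE_j\le\mathbb Ee^{|N|}E_j$ and the choice of $A$ give (4.8) for $j+1$.

*Step 3. Contradiction.* Take $j=\lfloor t_*/h\rfloor$ and $x_*=(\sigma-\delta/2)t_*\nu$. Then $|x_*|\le\ell/4$, so

$$
E_j(x_*)\le M_1e^{-\ell/(4h)},\qquad\xi_j(x_*)\ge\frac{\delta t_*}{4h}.
$$

For small $\ell$, (4.8) yields

$$
\limsup_{h\to0}w_{i_0+j}(x_*)\le\sigma-L+\delta+C_1t_*<\sigma.
$$

However, $x_*\cdot\nu-\sigma t_*$ is a fixed negative multiple of $\ell$. By (4.6), for small $\ell$ the point $(x_*,t_0+t_*)$ lies in $O\cap\{u^-<u^+\}$, and $(Du+b(0))\cdot\nu>\sigma$ there. This contradicts the assumed convergence.

(ii) Suppose that all steps are classical along a sequence $h\to0$. For each such $h$, Lemma 3.4 allows us to choose $k_i\ge k_0$ so large that $\max_i\|g_i-Dv_i\|_\infty\le h$. By Lemma 3.1(iii), the algorithm then converges in $O\setminus\Gamma$ for a small neighborhood $O$. This contradicts (i). ∎

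*Proof of Proposition 1.4.* Let $\nu$ be the first coordinate vector, and let $L=(p^--p^+)/2$, so that $p^\mp=\sigma\pm L$. Choose $R$ such that $U_0''=0$ outside $[-R,R]$.

Take $\delta,k_0,W$ from Proposition 4.2. For small $h$, we have $w_0(x)\le W((x_1-R-1)/h)-\delta$. Here $b=0$ and we can take $C_1=0$. Lemma 4.1 with $a=\delta$ and Proposition 4.2 give, by induction,

$$
w_i(x)\le W\Big(\frac{x_1-R-1-(\sigma-\delta)t_i}h\Big)-\delta.
$$

In particular, for small $h$,

$$
w_i(x)\le\sigma\qquad\text{if }x_1\ge(\sigma-\delta)t_i+R+2. \tag{4.10}
$$

It remains to identify $u$. The function $U^*(p)=\max_y(U_0(y)-py)$ is $R$-Lipschitz on $[p^+,p^-]$. Since $\mathcal S^{\mathrm{HJ}}$ commutes with infima,

$$
u(x,t)=\min_{p^+\le p\le p^-}\Big(px_1-\tfrac12tp^2+U^*(p)\Big).
$$

The function $U^*$ lies below its chord by at most $(2R/L)(p^--p)(p-p^+)$. The function $-tp^2/2$ lies above its chord by exactly $(t/2)(p^--p)(p-p^+)$. So for $t\ge4R/L$ the minimum is attained at an endpoint.

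From that time on, $u$ is the minimum of two affine functions, with a single shock at $x_1=\sigma t+\mathrm{const}$. Since $\partial_{x_1}u$ always lies in $[p^+,p^-]$, we get $J=p^--p^+$ for large $T$. Behind the shock, $\partial_{x_1}u=\sigma+L$.

Choose $C$ so large that the slab in the statement is empty for $t_i<4R/L$, lies behind the shock afterwards, and lies in the region of (4.10). The error in the slab is then at least $L$. ∎

## 5. Conclusion

When the time step is proportional to the viscosity, the splitting scheme has a critical Péclet number, determined by the slope of a one-dimensional standing wave. Below it, for uniformly convex Hamiltonians in any dimension, the heat step keeps every first-order step classical for small $h$, even after the inviscid solution has formed shocks. Above it, for Hamiltonians satisfying (H₂), moving regular shocks destroy both this regularity and the convergence of the gradient algorithm. More policy iterations do not restore convergence.

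The critical case and supercritical standing shocks remain open. So does the behavior above the threshold of implementations that also propagate the value function.
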